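# THE $k$ SMALLEST CUTS OF A MONOTONE PARAMETRIC NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the source capacities of a network rise linearly with a parameter and its sink capacities fall linearly, the minimum cuts are nested and therefore few. We ask what remains of this fact for the second smallest cut, and for the $k$-th. Cuts are distinguished by their intersections with a given set of $n$ decision vertices, which carry all the parametric arcs; any other vertices are placed optimally. We show that at most $n^2k^{O(\log\log k)}$ solutions are ever among the $k$ smallest, and that the same bound holds for the number of breakpoints of the $k$-th smallest capacity. Both factors are needed. For every fixed $k\ge2$ the worst case is $\Theta(n^2)$, even if all nonterminal vertices are decision vertices. For large $k$ and $n\ge k$, networks with at most $n$ further nonterminal vertices attain $n^2k^{\Omega(\log\log k)}$.

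**Keywords:** Parametric networks, minimum cuts, ranking of solutions, breakpoints, submodular functions.

## 1. Introduction

The *parametric minimum cut problem* asks for a minimum cut at every value of a parameter $\lambda$ on which the arc capacities depend. Gallo, Grigoriadis and Tarjan [9] treat the *monotone* case, in which source arcs gain capacity as $\lambda$ grows, sink arcs lose it, and other arcs are unaffected. The minimum cuts can then be chosen to form a chain. Several of their applications rely on this to store a best decision for every system load in a short table.

A user of such a table may also want the second best decision, or the $k$ best, since the best one may fail a condition that the network does not express. In this paper we ask how long the table must then be. Equivalently, we ask how many breakpoints the $k$-th smallest capacity $\kappa_k(\lambda)$ can have. In provisioning and record segmentation, some vertices represent decisions and the others only account for their costs. We therefore rank the subsets of a set of $n$ *decision vertices*, with the remaining *auxiliary vertices* placed optimally. Ranking ordinary cuts is the case with no auxiliary vertices.

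For linear capacities and $k\le n$, we show that the worst case is

$$n^2\,k^{\Theta(\log\log k)}$$

as $k$ grows, and $\Theta(n^2)$ for each fixed $k\ge2$. Thus the exponent of $n$ rises from one to two at $k=2$ and never rises again, while the dependence on $k$ narrowly fails to be polynomial. The upper bound holds for all $k$, and for any submodular function in place of a cut function. The quadratic lower bound holds for ordinary cuts. The superpolynomial lower bound uses auxiliary vertices.

Earlier work treats ranking and parametrization separately. Lawler [12], Hamacher, Picard and Queyranne [11], and Vazirani and Yannakakis [17] rank the solutions of one fixed instance. Work on parametric cuts concerns the optimum; see [4, 13] for recent accounts. Even the optimum can change exponentially often without monotonicity [5], or with two monotone parameters [1]. We know of no earlier bound for $\kappa_k$ in the monotone case. Combining Lawler's partitioning method with nesting gives $n^{O(k)}$.

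There are five further sections. Section 2 gives the terminology and three basic lemmas. In Section 3 we prove the upper bound and give an algorithm that finds the breakpoints. In Section 4 we construct the networks that attain the bound. Section 5 interprets the results for two applications from [9], and Section 6 states what is left open.

## 2. Ranked cuts in a parametric network

We first define the ranking. We then record what we shall need from monotonicity and from linearity.

### 2.1. Cut terminology

A network has a source $s$, a sink $t$, a set $V=\{1,\dots,n\}$ of decision vertices, and possibly some auxiliary vertices. For $v\in V$, the arcs $(s,v)$ and $(v,t)$ have capacities $a_0(v)+\lambda a_1(v)$ and $b_0(v)-\lambda b_1(v)$, where $a_1,b_1\ge0$. All other capacities are nonnegative constants. As in [9], terminal capacities may be negative, since adding the same amount to $(s,v)$ and $(v,t)$ affects all cuts equally.

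A *solution* is a set $S\subseteq V$. Its *capacity* $c_\lambda(S)$ is the least capacity of a cut whose source side meets $V$ in $S$. Apart from a linear function of $\lambda$ common to all solutions,

$$c_\lambda(S)=f(S)-\lambda w(S). \tag{2.1}$$

Here $w(S)=\sum_{v\in S}(a_1(v)+b_1(v))$, and $f$ is *submodular*: $f(S\cap T)+f(S\cup T)\le f(S)+f(T)$. To see this, apply the same inequality for cuts to optimal extensions of $S$ and $T$.

We break ties by a fixed additive set function that takes distinct values on distinct sets, say $\sum_{v\in S}2^v$. This gives a total order $\prec_\lambda$ on solutions. Let $\mathcal K_k(\lambda)$ consist of the first $k$ solutions in this order (all of them, if there are fewer), and let

$$\mathcal F_k=\bigcup_\lambda \mathcal K_k(\lambda).$$

For $k\le2^n$, let $\kappa_k(\lambda)$ be the capacity of the $k$-th solution. This function is continuous and piecewise linear, and a *breakpoint* is a point where its slope changes.

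For $L\subseteq U\subseteq V$, let $M_\lambda(L,U)$ be the first solution $S$ with $L\subseteq S\subseteq U$. Logarithms are to base two.

### 2.2. Monotonicity and linearity

The first two lemmas are standard; see Topkis [16] and [9, Lemma 2.8].

**Lemma 2.1.** Let $\lambda\le\mu$. If $S\not\subseteq T$, then $S\cap T\prec_\lambda S$ or $S\cup T\prec_\mu T$. Consequently, if $S\in\mathcal K_i(\lambda)$ and $T\in\mathcal K_j(\mu)$, then $S\cap T\in\mathcal K_i(\lambda)$ or $S\cup T\in\mathcal K_j(\mu)$.

*Proof.* Submodularity and $w\ge0$ give

$$c_\lambda(S\cap T)+c_\mu(S\cup T)\le c_\lambda(S)+c_\mu(T).$$

The tie-breaking function satisfies the same relation with equality. Hence $S\prec_\lambda S\cap T$ and $T\prec_\mu S\cup T$ cannot both hold. This proves both assertions if $S\not\subseteq T$. If $S\subseteq T$, the second is trivial. □

**Lemma 2.2.** If $\lambda\le\mu$, $L\subseteq L'$ and $U\subseteq U'$, then $M_\lambda(L,U)\subseteq M_\mu(L',U')$. In particular, $M_\lambda(L,U)$ takes at most $|U-L|+1$ values as $\lambda$ varies.

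*Proof.* Call the two sets $S$ and $T$. Then $L\subseteq S\cap T\subseteq U$ and $L'\subseteq S\cup T\subseteq U'$, so neither alternative in the first assertion of Lemma 2.1 is possible. □

The next lemma is the only place where our bound on $|\mathcal F_k|$ uses linearity.

**Lemma 2.3.** For every $\mathcal G\subseteq\mathcal F_k$ there is a set of at most $\max\{1,|\mathcal G|\}$ parameter values, called *checkpoints*, with the following property. For each $\lambda$ there is a checkpoint $\mu$ such that

$$\mathcal G\cap\mathcal K_k(\lambda)\subseteq\mathcal K_{2k-1}(\mu).$$

*Proof.* Assume $\mathcal G\ne\emptyset$. Only finitely many orders $\prec_\lambda$ occur, so we may confine $\lambda$ to a finite set that represents them all. The checkpoint of $S\in\mathcal G$ is the least such value $\lambda_S$ for which $S\in\mathcal K_k(\lambda_S)$.

Given $\lambda$ with $\mathcal G\cap\mathcal K_k(\lambda)\neq\emptyset$, let $\mu$ be the largest checkpoint of a member of this family. Every member $S$ has $\lambda_S\le\mu\le\lambda$. Capacity differences are linear, so a solution that precedes $S$ at $\mu$ also precedes it at $\lambda_S$ or at $\lambda$. There are at most $2k-2$ such solutions. □

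## 3. The $k$-th smallest capacity function

The upper bound has two parts. In Sections 3.1 and 3.2 we find $O(k^2n^2)$ solutions that allow the problem to be reduced to instances with at most $2k$ decision vertices. In Section 3.3 we treat such instances by repeated halving. These arguments use only (2.1) and the tie-breaking rule. Section 3.4 gives the algorithm. We assume $k\ge2$.

### 3.1. Blocks and splitters

A solution *separates* two vertices if it contains exactly one of them. The *blocks* of a family of solutions are the maximal subsets of $V$ in which no two vertices are separated by a member of the family. A solution *splits* a block if it separates two of its vertices.

A solution is a *splitter* at $\lambda$ if it splits a block of the family of its predecessors in $\prec_\lambda$. The splitters in $\mathcal K_k(\lambda)$ determine the same blocks as all of $\mathcal K_k(\lambda)$. For fixed $\lambda$, this process of refinement gives the ancestor tree of Cheng and Hu [6].

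**Lemma 3.1.** A splitter splits only one block of its predecessors. Thus $\mathcal K_k(\lambda)$ has at most $k+1$ blocks.

*Proof.* Suppose that $Z$ splits two blocks $P$ and $P'$. After exchanging their names if necessary, some predecessor $T$ of $Z$ contains $P$ and is disjoint from $P'$. Then $Z\not\subseteq T$. The set $Z\cap T$ splits $P$, and $Z\cup T$ splits $P'$, so neither precedes $Z$. Since $T\prec_\lambda Z$, this contradicts Lemma 2.1. □

### 3.2. Counting the splitters

A *$k$-block* is a block of $\mathcal K_j(\lambda)$ for some $\lambda$ and some $0\le j<k$. Blocks for different parameter values can overlap without being nested. The following lemma limits such overlaps.

**Lemma 3.2.** Let $P_1,\dots,P_D$ be $k$-blocks containing a common vertex $u$. Suppose that there are vertices $v_1,\dots,v_D$ such that $v_i\in P_j$ if and only if $i=j$. Then $D\le4k^2+1$.

*Proof.* For each $i$, let $\mathcal L_i$ be an initial segment of an order $\prec_{\lambda_i}$ that has fewer than $k$ members and has $P_i$ as a block. Number the blocks so that $\lambda_1\le\dots\le\lambda_D$. Each $\mathcal L_i$ has at most $k$ blocks, and none of its members separates $u$ from $v_i$.

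For $i<j$, call the pair $(i,j)$ *red* if some member of $\mathcal L_j$ contains $u$ but not $v_i$. Call it *blue* if some member of $\mathcal L_i$ contains $v_j$ but not $u$. We establish three facts.

(a) *Every pair has at least one color.* Choose $S\in\mathcal L_i$ separating $u$ from $v_j$, and $T\in\mathcal L_j$ separating $u$ from $v_i$. If the pair has no color, then $S$ and $T$ meet $\{u,v_i,v_j\}$ in $\{u,v_i\}$ and $\{v_i\}$, respectively. Hence $S\cap T$ splits $P_i$ and $S\cup T$ splits $P_j$. This contradicts Lemma 2.1.

(b) *If $h<i<j$ and both $(h,i)$ and $(i,j)$ are red, then $v_h$ and $v_i$ are in different blocks of $\mathcal L_j$.* Choose $S\in\mathcal L_i$ containing $u$ but not $v_h$; then $v_i\in S$. Choose $T\in\mathcal L_j$ containing $u$ but not $v_i$. If $v_h\in T$, we are done. Otherwise $S\cup T$ separates $v_h$ from $v_i$. It belongs to $\mathcal L_j$ by Lemma 2.1, because $S\cap T$ splits $P_i$.

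(c) *If $h<i<j$ and both $(h,i)$ and $(i,j)$ are blue, then $v_i$ and $v_j$ are in different blocks of $\mathcal L_h$.* Choose $S\in\mathcal L_h$ containing $v_i$ but not $u$. Choose $T\in\mathcal L_i$ containing $v_j$ but not $u$; then $v_i\notin T$. If $v_j\notin S$, we are done. Otherwise $S\cap T$ separates $v_i$ from $v_j$. It belongs to $\mathcal L_h$, because $S\cup T$ splits $P_i$.

Consider a set of indices all of whose pairs are blue, and let $h$ be its least member. By (c), the other indices give vertices in distinct blocks of $\mathcal L_h$, none of which is $P_h$. The set therefore has at most $k$ members. By (b), the same bound holds when all pairs are red.

Now fix $j$, and group the indices $i<j$ for which $(i,j)$ is red according to the block of $\mathcal L_j$ that contains $v_i$. By (b), no pair within a group is red, so by (a) every such pair is blue. There are thus at most $k$ groups, each of size at most $k$, and at most $k^2$ red pairs end at $j$. In the same way, (c) shows that at most $k^2$ blue pairs begin at any given index. It follows that $D(D-1)/2\le2k^2D$. □

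**Lemma 3.3.** At most $10k^2n^2$ solutions are, for some $\lambda$, splitters in $\mathcal K_k(\lambda)$.

*Proof.* We construct one sparse graph on $V$ in which every $k$-block induces a connected subgraph. For each $u$, choose an inclusion-minimal set $H(u)\subseteq\{u+1,\dots,n\}$ that meets every $k$-block containing both $u$ and a larger vertex. By minimality, each $v\in H(u)$ is the only vertex of $H(u)$ in one of these blocks. Lemma 3.2 gives $|H(u)|\le4k^2+1$.

Join each $u$ to the vertices of $H(u)$. The graph has at most $5k^2n$ edges. In any $k$-block, each vertex but the largest has a larger neighbor within the block, so the block is connected.

A splitter $Z\in\mathcal K_k(\lambda)$ splits a block of its predecessors, which is a $k$-block. Hence some edge $\{u,v\}$ within that block has $u\in Z$ and $v\notin Z$. No predecessor separates these vertices, so $Z=M_\lambda(\{u\},V-\{v\})$. By Lemma 2.2, each orientation of an edge accounts for fewer than $n$ solutions. □

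### 3.3. Counting all the solutions

We next show that a solution of small rank becomes optimal once a few vertices are fixed. Beideman, Chandrasekaran and Wang [3] use a statement of this kind for near-minimum global cuts.

**Lemma 3.4.** If $S\in\mathcal K_k(\lambda)$, then $S=M_\lambda(A,V-B)$ for some sets $A$ and $B$, each of size at most $\log k$.

*Proof.* Choose $A$ and $B$ such that $S=M_\lambda(A,V-B)$ and no vertex can be dropped from either. For $v\in A$, the set $M_\lambda(A-\{v\},V-B)$ omits $v$, since otherwise it would equal $S$. Lemma 2.2 then gives

$$M_\lambda(A',V-B)\cap A=A'\qquad\text{for every }A'\subseteq A.$$

These $2^{|A|}$ solutions are distinct, and none comes after $S$. Thus $2^{|A|}\le k$. Similarly, $M_\lambda(A,V-B')\cap B=B-B'$ for every $B'\subseteq B$, so $2^{|B|}\le k$. □

Enumerating $A$ and $B$ would give only $n^{O(\log k)}$. We halve them instead, much as Gusfield [10] halves paths in his bound for parametric shortest paths.

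**Lemma 3.5.** Let $R=(4k^2+n+1)^2(n+1)$. Then $|\mathcal F_k|\le R^{\,2\lceil\log\log k\rceil+1}$.

*Proof.* Let $\mathcal G_d$ consist of the solutions $S$ such that, for some $\lambda$,

$$S=M_\lambda(A,V-B)\in\mathcal K_k(\lambda),\qquad |A|\le2^i,\quad |B|\le2^j,$$

where $i$ and $j$ are nonnegative integers with $i+j\le d$. Lemma 2.2 gives $|\mathcal G_0|\le(n+1)^3\le R$. Lemma 3.4 gives $\mathcal F_k=\mathcal G_d$ for $d=2\lceil\log\log k\rceil$. It suffices to prove $|\mathcal G_d|\le R\,|\mathcal G_{d-1}|$ for $d\ge1$.

Take $S\in\mathcal G_d$, with $\lambda,A,B,i,j$ as above. If $i=0$, let $L=A$. Otherwise divide $A$ into sets $A_1,A_2$ of size at most $2^{i-1}$, and let

$$L=M_\lambda(A_1,V-B)\cup M_\lambda(A_2,V-B).$$

If $j=0$, let $U=V-B$. Otherwise divide $B$ in the same way, and let

$$U=M_\lambda(A,V-B_1)\cap M_\lambda(A,V-B_2).$$

Lemma 2.2 gives $A\subseteq L\subseteq S\subseteq U\subseteq V-B$. Hence $S=M_\lambda(L,U)$.

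None of the solutions used to form $L$ and $U$ comes after $S$, so all belong to $\mathcal G_{d-1}\cap\mathcal K_k(\lambda)$. By Lemma 2.3 they lie together in $\mathcal K_{2k-1}(\mu)$ for one of at most $|\mathcal G_{d-1}|$ checkpoints $\mu$. Given $\mu$, there are at most $4k^2+n+1$ choices for each of $L$ and $U$. Given these, there are at most $n+1$ choices for $S$. □

**Theorem 3.6.** In every network of the kind defined in Section 2.1,

$$|\mathcal F_k|\le10k^2n^2\,(108k^5)^{2\lceil\log\log k\rceil+1},$$

and $\kappa_k$ has at most $2k|\mathcal F_k|$ breakpoints. Both numbers are $O(n^2)$ for fixed $k$, and $n^2k^{O(\log\log k)}$ for $k\ge4$. The same holds for every function (2.1) with $f$ submodular and $w$ additive and nonnegative.

*Proof.* Apply Lemma 2.3 to the family of splitters in Lemma 3.3. This gives at most $10k^2n^2$ checkpoints. For each $\lambda$, all splitters in $\mathcal K_k(\lambda)$ belong to $\mathcal K_{2k-1}(\mu)$ for one checkpoint $\mu$. Every member of $\mathcal K_k(\lambda)$ is therefore a union of blocks of $\mathcal K_{2k-1}(\mu)$. There are at most $2k$ such blocks.

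For each checkpoint, restrict attention to unions of its blocks, and regard each block as a single vertex. The restricted problem again has the form (2.1), with an additive tie-breaking function, and no rank has increased. Lemma 3.5 applies to it with

$$R\le(4k^2+2k+1)^2(2k+1)\le108k^5.$$

Summing over the checkpoints proves the first bound.

For the second, number the members of $\mathcal F_k$ in order of nondecreasing $w$. Let $\lambda<\mu$. If $S\in\mathcal K_k(\lambda)-\mathcal K_k(\mu)$ and $T\in\mathcal K_k(\mu)-\mathcal K_k(\lambda)$, then $T$ has overtaken $S$, so $w(T)>w(S)$. Each change of $\mathcal K_k$ thus increases the sum of the numbers of its members, and there are at most $k|\mathcal F_k|$ changes. The function

$$\sigma_k(\lambda)=\sum_{S\in\mathcal K_k(\lambda)}c_\lambda(S)$$

is continuous, and linear between changes. The bound follows because $\kappa_k=\sigma_k-\sigma_{k-1}$ and $\mathcal F_{k-1}\subseteq\mathcal F_k$. □

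The last paragraph is a familiar argument for levels in arrangements of lines; see, for example, Dey [7].

### 3.4. Finding all breakpoints of $\kappa_k(\lambda)$

Suppose that the network is connected and has $n'$ vertices and $m$ arcs. Write $T_0=n'm\log(2+n'^2/m)$. The algorithms of [9] find all breakpoints of the minimum cut capacity in $O(T_0)$ time. Within the same bound they find the minimum cuts with smallest source side at $O(n')$ sorted parameter values.

We first use these algorithms to tabulate the chain $M_\lambda(\{u\},V-\{v\})$ and its capacities for every ordered pair of distinct vertices $u,v\in V$. To do so we contract $u$ into $s$ and $v$ into $t$. This takes $O(n^2T_0)$ time. The following steps then evaluate $\sigma_k$ at a given $\lambda$.

*Step 1.* Begin with $V$ as the only block.

*Step 2.* Repeat the following $k$ times, stopping early if all blocks are singletons. Find the first solution that splits a current block, and refine the blocks by it. To find this solution, consult the tables for both orientations of each pair formed by the least vertex of a block and another vertex of that block.

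*Step 3.* Contract each block. Find $k$ smallest solutions of the contracted network by Lawler's method [12], and return the sum of their linear capacity functions.

Step 2 generates the splitters in order, so it leaves at most $k+1$ blocks. A solution that is not a union of these blocks comes after all $k$ solutions found in Step 2. Hence Step 3 returns the correct value. Step 2 takes $O(kn^2)$ time, including tie-breaking. Lawler's method solves at most one subproblem per variable for each solution it reports, so Step 3 requires $O(k^2)$ minimum cuts.

**Theorem 3.7.** For $k\ge4$, the breakpoints of $\kappa_k$ in a given bounded interval can be found in $n^2k^{O(\log\log k)}T_0$ time. For fixed $k\ge2$ the time is $O(n^2T_0)$.

*Proof.* The function $\sigma_k$ is the minimum, over all families of $k$ solutions, of their total capacity. It is therefore concave, and the steps above give a supporting line at any point. The method of Eisner and Severance [8], which repeatedly evaluates the function where two supporting lines meet, determines a concave piecewise-linear function with $p$ breakpoints in $O(p+1)$ evaluations. Apply it to $\sigma_k$ and $\sigma_{k-1}$, using the bounds from the proof of Theorem 3.6. □

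### 3.5. Additional observations

Nesting holds for arbitrary monotone capacities, but Theorem 3.6 does not. Take a network with sink arcs only, and let $a=\lfloor\log k\rfloor<n$. Consider the $a$-element sets $A\subseteq V$ one after another. Give the arcs out of $A$ capacity $\delta$ and the others capacity $n\delta$, dividing $\delta$ by $n$ before passing to the next set. No capacity ever increases, and at the turn of $A$ its subsets are the $2^a$ smallest solutions. Hence $|\mathcal F_k|\ge\binom na$.

Conversely, Lemmas 2.2 and 3.4 do not use linearity, and they give $|\mathcal F_k|\le(n+1)^{2a+1}$. Without linearity, then, the exponent of $n$ is $\Theta(\log k)$ instead of two.

## 4. Networks with many breakpoints

We now show that neither factor in Theorem 3.6 can be removed. The construction reads $\lambda$ as a sequence of about $\log\log k$ digits. Each digit after the first selects a word of an error-correcting code. Since distinct words have little in common, few solutions can improve on the one that records all the selections.

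Nearly disjoint sets defined by polynomials are familiar from Nisan and Wigderson [14]. Balcan and Harvey [2] use nearly disjoint sets to construct submodular functions.

### 4.1. Score vectors

We write $[\,\cdot\,]$ for the truth value, zero or one, of a condition. A *score* is a function of $A\subseteq V$ and $\lambda$ that is a sum of terms of three kinds:

i. $(a+\lambda b)[v\in A]$, where $b\ge0$;

ii. $b[u\in A][v\in A]$, where $b\ge0$;

iii. $b[A\subseteq P]$, where $b\ge0$ and $P\subseteq V$.

Vectors of scores are compared lexicographically, and larger vectors are better.

**Lemma 4.1.** Suppose that a vector of scores has $g$ terms of kind (iii) in all. Suppose also that each of $N$ distinct sets $S$ has a *test value* of $\lambda$ at which at most $k$ sets, including $S$, are at least as good as $S$. Then there is a network with decision vertices $V$ and $g$ auxiliary vertices in which $|\mathcal F_k|\ge N$ and $\kappa_k$ has at least $N-k-1$ breakpoints.

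*Proof.* Multiply the successive coordinates by $\epsilon,\epsilon^2,\dots$ and add them. For small $\epsilon>0$, the resulting score preserves every strict comparison at the finitely many test values. We represent its negative as a capacity, up to a function common to all solutions.

For a term of kind (i), use an arc $(s,v)$ of capacity $a+\lambda b$. For kind (ii), use arcs $(s,u)$ and $(u,v)$ of capacity $b$, omitting the second if $u=v$. These contribute $b-b[u\in A][v\in A]$. For kind (iii), use an auxiliary vertex $y$, an arc $(y,t)$, and arcs $(v,y)$ for $v\in V-P$, all of capacity $b$. With $y$ placed optimally, these contribute $b-b[A\subseteq P]$.

Now perturb the sink capacities of the decision vertices by small generic constants. Strict comparisons at the test values survive, so $|\mathcal F_k|\ge N$. Any three distinct zero-one vectors are affinely independent. Consequently no two capacity lines now coincide, and no three meet in a point, so a rank changes by only one at a crossing.

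At most $k$ of the $N$ sets belong to $\mathcal K_k(\lambda)$ for every $\lambda$. Each of the others has rank exactly $k$ on some interval, and so contributes its own line to $\kappa_k$. □

### 4.2. The construction

Let $k$ be large and let $n\ge k$. Put $\ell=\lfloor\frac13\log k\rfloor$, and let $r$ be the largest integer with $3^{r-1}\le\sqrt\ell$. Define

$$j_i=3^{i-1}\quad(1\le i\le r),\qquad Q=2^{\,j_r\lfloor \ell/j_r\rfloor},$$

$$q_1=\lfloor n/(2Q)\rfloor,\qquad q_i=Q^{1/j_i}\quad(2\le i\le r).$$

Then

$$Q^3\le k,\qquad Q=k^{1/3-o(1)},\qquad r=\Theta(\log\log k). \tag{4.1}$$

The numbers $q_2,\dots,q_r$ are powers of two, and $q_r\ge2^{\lfloor\sqrt\ell\rfloor}\ge j_r$. Write $Q_i=q_i^{\,j_i}$, so that $Q_1=q_1$ and $Q_i=Q$ for $i\ge2$.

*The vertices.* For $i=r,r-1,\dots,1$ we define a set $Y_i$ of *positions* and a set

$$W_i=Y_i\times\{0,\dots,q_i-1\}.$$

The set $Y_i$ consists of $j_i$ *digit positions* $0,\dots,j_i-1$ and, if $i<r$, the elements of $W_{i+1}$. We have $|Y_r|\le q_r$, and inductively

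$$|Y_i|\le q_{i+1}+q_{i+1}^2\le q_{i+1}^3\qquad(i<r).$$

Thus $|Y_i|\le q_i$ for $i\ge2$, and $|Y_1|\le Q$. The decision vertices are the elements of $W_1$, together with *counter vertices* $g_1,\dots,g_{\lfloor n/2\rfloor}$. There are at most $n$ of them.

A vertex of $W_1$ is its own *image* in $W_1$. If its image in $W_i$ is $(x,y)$ with $x\in W_{i+1}$, its image in $W_{i+1}$ is $x$. Eventually it has an image $(x,y)\in W_i$ in which $x$ is a digit position. We then say that the vertex has *level* $i$ and *label* $(x,y)$. For a solution $A$, let $A_i\subseteq W_i$ be the set of images of its vertices of level at least $i$.

*The codes.* A *word* of level $i$ is a function from $Y_i$ to $\{0,\dots,q_i-1\}$, regarded as a subset of $W_i$. Let $\mathcal C_1$ consist of the constant words. For $i\ge2$, identify the values with the elements of a field of order $q_i$, and the positions with distinct elements of that field. Let $\mathcal C_i$ consist of the polynomials of degree less than $j_i$.

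For every $i$ we have $|\mathcal C_i|=Q_i$, and any assignment of values to $j_i$ positions extends to exactly one word of $\mathcal C_i$.

*The scores.* Let $z_0(A)$ be the number of counter vertices in $A$. For $1\le i\le r$, let $\gamma_i(A)$ be the number of words of $\mathcal C_i$ that contain $A_i$, and let $h_i(A)$ be the number of vertices of level $i$ in $A$. Summing over these vertices, with $(x,y)$ denoting the label, put

$$z_i(A)=\sum y\,q_i^{\,x},\qquad \bar z_i(A)=\sum(q_i-1-y)\,q_i^{\,x}.$$

With $\beta=4\max_iQ_i$, define

$$\psi_0(A)=\sum_{g_j\in A}\left(\lambda-j+\tfrac12\right),$$

$$\psi_i(A)=\left(\beta^i\lambda-\frac{Q_i-1}{2}\right)z_i(A)+\bar z_i(A)\left(\frac{z_i(A)}2+\sum_{e=0}^{i-1}\beta^{i-e}z_e(A)\right).$$

The score vector is

$$(\psi_0;\ \gamma_1,h_1,\psi_1;\ \dots;\ \gamma_r,h_r,\psi_r). \tag{4.2}$$

Each $h_i$ and $\psi_i$ is a sum of terms of kinds (i) and (ii). Each $\gamma_i$ is a sum of terms of kind (iii), one for each word: the set $P$ consists of the vertices whose image in $W_i$ is either undefined or in that word. There are $q_1+(r-1)Q\le n$ such terms.

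### 4.3. Analysis of the construction

Choose integers $d_0,\dots,d_r$ with $0\le d_0\le\lfloor n/2\rfloor$ and $0\le d_i<Q_i$ for $i\ge1$. Let $p_i\in\mathcal C_i$ be the word whose digit positions spell $d_i$ in base $q_i$.

Put $S_r=p_r$. For $i<r$, let $S_i$ be the restriction of $p_i$ to the digit positions and the positions in $S_{i+1}$. Finally let

$$S=S_1\cup\{g_1,\dots,g_{d_0}\},\qquad \lambda=\sum_{i=0}^r d_i\beta^{-i}.$$

The sets $S_i$ are the image sets of $S$. We have $\gamma_i(S)=1$, $h_i(S)=j_i$ and $z_i(S)=d_i$. In particular, different choices of the $d_i$ give different solutions. The choice of $\beta$ ensures that

$$\tau_i:=\beta^i\lambda-\sum_{e<i}\beta^{i-e}d_e\ \in\ \left[d_i,\ d_i+\tfrac13\right]\qquad(0\le i\le r). \tag{4.3}$$

**Lemma 4.2.** At this value of $\lambda$, at most $k$ solutions are at least as good as $S$ under (4.2).

*Proof.* Let $A$ be such a solution. By (4.3), $\psi_0$ is maximized exactly by the solutions whose counter vertices are $g_1,\dots,g_{d_0}$. Hence $A$ has these counter vertices.

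Say that $A$ *reaches level $i$* if its score vector agrees with that of $S$ in all coordinates before $\gamma_i$. We shall show by induction that a solution reaching level $i$ has the following properties:

(a) $z_e(A)=d_e$ for $e<i$.

(b) Its vertices of level at least $i$ have distinct images in $W_i$.

(c) It is determined by $A_i$.

These properties hold for $i=1$. Suppose that $A$ reaches level $i$. Then $\gamma_i(A)\ge1$.

If $\gamma_i(A)\ge2$, then $A_i$ lies in two different words, so $|A_i|<j_i$. For $i=1$ this forces $A_i=\emptyset$. For $i\ge2$ it leaves at most

$$\sum_{e<j_i}|W_i|^e\le\sum_{e<j_i}q_i^{\,2e}\le Q^2$$

possibilities for $A_i$, and hence for $A$.

Suppose instead that $\gamma_i(A)=1$, and let $p$ be the word containing $A_i$. By (b), $h_i(A)\le j_i$. Equality must hold, since $A$ is at least as good as $S$. Thus $A_i$ uses every digit position once, and $\bar z_i(A)=Q_i-1-z$, where $z=z_i(A)$. Substituting this and using (a), we obtain

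$$\psi_i(A)=\tau_i z-\frac{z^2}{2}+(Q_i-1)\sum_{e<i}\beta^{i-e}d_e .$$

By (4.3), the unique integer maximizing this expression is $z=d_i$, which gives $\psi_i(S)$. Hence $z=d_i$ and $p=p_i$.

If $i=r$, it follows that $A_r=p_r$, so $A=S$. If $i<r$, then $A$ reaches level $i+1$. Each element of $A_i\subseteq p_i$ is determined by its position, and all digit positions are present. Properties (a)–(c) therefore hold at level $i+1$.

The number of possibilities for $A$ is at most $2+(r-1)Q^2\le Q^3\le k$. □

**Theorem 4.3.** There is a constant $c>0$ such that, for all sufficiently large $k$ and all $n\ge k$, some network with at most $n$ decision vertices and at most $n$ auxiliary vertices has

$$|\mathcal F_k|\ge n^2k^{c\log\log k},$$

and its function $\kappa_k$ has at least $n^2k^{c\log\log k}$ breakpoints.

*Proof.* Apply Lemmas 4.1 and 4.2 with

$$N=(\lfloor n/2\rfloor+1)\,q_1Q^{r-1}=\Omega(n^2Q^{r-2}),$$

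and use (4.1). □

### 4.4. Ordinary cuts

A single level of the construction needs no auxiliary vertices.

**Theorem 4.4.** Fix $k\ge2$. Among networks with $n$ decision vertices and no auxiliary vertices, the largest value of $|\mathcal F_k|$ and the largest number of breakpoints of $\kappa_k$ are both $\Theta(n^2)$.

*Proof.* The upper bounds come from Theorem 3.6. For the lower bounds, take $r=1$, with $\lfloor n/2\rfloor$ counter vertices and $q_1=\lceil n/2\rceil$ vertices of level one. Use the score vector $(\psi_0,-h_1,\psi_1)$, which has no terms of kind (iii).

Let $\lambda=d_0+d_1/\beta$. The first coordinate selects the counter vertices $g_1,\dots,g_{d_0}$. Among solutions with these counter vertices, the best has no other vertex, and the next best have exactly one. The calculation of $\psi_1$ in Lemma 4.2 shows that the vertex labeled $(0,d_1)$ is the unique best choice. Thus more than $n^2/4$ different solutions are second best at some value of $\lambda$. Apply Lemma 4.1. □

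## 5. Applications

We return to two applications in [9] in which the answer is stored as a table indexed by the system load.

### 5.1. Record segmentation

In the model of Eisner and Severance [8], a set $X$ of data items is kept in primary memory. User $j$ needs a set $D_j$ of items and loses $b_j>0$ unless all of them are there. For positive item sizes $a_v$ and $\lambda>0$, the cost is

$$\lambda\sum_{v\in X}a_v+\sum_j b_j[D_j\not\subseteq X].$$

The items are the decision vertices, the users are auxiliary, and the solution is $A=V-X$. By Theorem 3.6, a table containing $k$ best segmentations for every load needs at most $n^2k^{O(\log\log k)}$ segmentations, however many users there are.

For large $k\le n$ this is the worst case, already with $O(n^2)$ users. To see this, start from the single score formed from (4.2) in Lemma 4.1. A term $b[A\subseteq P]$ corresponds to a user who needs $V-P$. A term of kind (ii) reduces to such a term and terms of kind (i), by the identity

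$$[u\in A][v\in A]=[A\subseteq V-\{u,v\}]+[u\in A]+[v\in A]-1.$$

Increase the coefficients of $\lambda$ slightly so that each vertex has a positive one. Then replace $\lambda$ by $\lambda-C$ for a large constant $C$. The test values become positive, and the constant coefficient of each $[v\in A]$ becomes negative, so it represents a user who needs only $v$. All strict comparisons at the test values are preserved.

### 5.2. Two processors with forbidden assignments

Stone [15] assigns $n$ program modules to two processors by a minimum cut whose parameter is a load factor. Suppose that fewer than $k$ assignments are forbidden, for reasons that need have nothing to do with the network. The best permitted assignments need not be nested. At each load, however, one of them belongs to $\mathcal K_k(\lambda)$.

Hence one list of $n^2k^{O(\log\log k)}$ assignments, fixed before the prohibitions are known, contains an optimum for every load and every such set of prohibitions. The least permitted cost is the lower envelope of some of the corresponding lines, so the same bound holds for its number of breakpoints.

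## 6. Remarks

For monotone linear capacities and $k\le n$, we have determined the worst-case number of solutions that ever rank among the first $k$, up to the constant in the exponent of $k$. Only the polynomial number of splitters in Lemma 3.3 is needed to reduce the problem to instances of size $O(k)$. The superpolynomial factor arises within those instances.

The main question left open concerns networks without auxiliary vertices. For these we have the correct dependence on $n$, but we do not know whether $|\mathcal F_k|$ is bounded by a polynomial in $n$ and $k$. The construction of Section 4.2 does not decide this, because nonoptimal placements of its auxiliary vertices would count as further cuts. Theorem 4.3 does show that a proof of a polynomial bound would have to use more than submodularity.

A second question concerns running time. For fixed $k$, our algorithm uses the time of $O(n^2)$ maximum flow computations, although the graph in Lemma 3.3 shows that $O(n)$ chains contain all the splitters. It would be interesting to know how closely the algorithm can approach the cost of ranking the cuts at a single parameter value.
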